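\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\calM}{\mathcal M}
\newcommand{\calL}{\mathcal L}
\newcommand{\calE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{The Rank-Squared Cost of Learning Matchings\\ in Balanced Low-Rank Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform repeatedly matches two sides of comparable size $d$ and observes a noisy reward for each matched pair. The mean reward matrix has bounded entries and rank at most $r$, where $r\ge2$. Counting parameters suggests that $r/\epsilon^2$ rounds suffice to find a matching within $\epsilon$ per participant of the optimum. We prove that, for $\epsilon\le c/\log d$, the minimax number of rounds is $\min\{r^2,d\}/\epsilon^2$ up to logarithmic factors. Uniformly random matchings attain this order, and no adaptive policy improves on it. For matrices of bounded condition number, we also show that the minimax regret over $T$ rounds is $\min\{r,\sqrt d,\sqrt T\}\,d\sqrt T$ up to logarithmic factors. A polynomial-time policy attains it without any incoherence or signal-strength condition. The results cover one-to-one matching, one-to-many matching with random demand, and two-sided random arrival. The main step is a decay-of-correlation bound that holds for every adaptive sequence of matchings.
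\end{abstract}

\section{Introduction}
A centralized matching platform assigns participants to tasks, for example volunteers to events or umpires to games. It learns the quality of a pair only by forming that pair, and each agent can take only a few assignments at a time. When rewards are driven by a few latent factors, the outcomes of some pairs are informative about the others.

Duan, Ma, Xia and Xu \cite{DMXX} model this as completion of a rank-$r$ matrix $M\in\RR^{d_1\times d_2}$ from randomly drawn matchings. For fixed rank and sufficiently strong signal, they obtain the same rates as under independent sampling of entries. They leave open the case of a platform that chooses its matchings adaptively and wants to control regret. This raises two questions. \emph{How many rounds does the best adaptive platform need to find a nearly optimal matching? How much reward must it give up along the way?}

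Suppose that $d_1\asymp d_2=d$. There are $O(rd)$ unknown parameters, and a round reveals order $d$ entries. The natural guesses are therefore $r/\epsilon^2$ rounds for accuracy $\epsilon$ per participant, and regret $d\sqrt{rT}$. We show that both guesses are wrong: $r$ must be replaced by $r^2$.

The reason is that a good pair can agree in all $r$ latent factors, while each factor is too weak to be detected separately. An unconstrained experimenter could avoid this difficulty by comparing every agent with a few reference agents. A matching platform cannot, because the reference agents also have limited capacity.

Turning this observation into a lower bound involves two difficulties. First, an adaptive platform can concentrate on small submarkets and learn their rewards accurately, so its data need not resemble pure noise. Second, the usual bound on the information in the data is far larger than the entropy of a matching, so Fano's inequality does not apply directly. We must show that what is learned in one part of the market cannot be aligned with what is learned elsewhere.

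\subsection{Main contribution}
Throughout, $d_2/d_1$ is bounded, and the entries of $M$ and the noise level are at most one. The lower bounds require $r\ge2$.

\textit{A lower bound for all adaptive matchings}. We construct incoherent, well-conditioned matrices of rank $r\le c\sqrt d$, with singular values of order $\lambda$, on which every policy loses a constant fraction of the optimal reward during its first $cd^2/(\lambda\log d)^2$ rounds (Theorem \ref{thm:lower}). Without capacity constraints, the same instances can be solved from about $r$ times fewer observations, up to logarithms (Proposition \ref{prop:free}).

\textit{Minimax sample complexity}. Over all bounded matrices of rank at most $r$, the optimal loss after $T$ rounds is $\min\{r,\sqrt d,\sqrt T\}\,d/\sqrt T$ up to logarithms (Theorem \ref{thm:minimax}). The random allocation studied in \cite{DMXX} is thus nearly minimax optimal among all adaptive designs. Low rank stops helping at $r\approx\sqrt d$, where the matrix still has only order $d^{3/2}$ parameters.

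\textit{Minimax regret}. For bounded condition number and $r\le\sqrt d$, a polynomial-time policy has regret $O(rd\sqrt T\log^2(dT))$ under all three mechanisms of \cite{DMXX} (Theorem \ref{thm:regret}). Combined with the lower bound, this determines the minimax regret on that class jointly in $r$, $d$ and $T$, up to logarithms.

\subsection{Related works}
\textit{Matrix completion from matchings}. In balanced markets, Duan et al.\ \cite{DMXX} prove an entrywise rate $\widetilde O(r/\sqrt T)$ under incoherence, conditioning and signal-strength assumptions. Tang, Chen and Xu \cite{TCX} obtain an entrywise rate $\widetilde O(r^2/\sqrt T)$ for more general random matchings, and use matrix completion in the exploration phase of online algorithms. Their estimation lower bound, of order $\sqrt{r/T}$ per entry, is the parameter-counting rate. Our Proposition \ref{prop:spectral} follows the standard operator-norm argument, as in \cite{KLT}. The new fact is that no adaptive design beats it by more than logarithms.

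\textit{Bandits with capacity constraints}. Ignoring the rank gives regret $\widetilde O(d^{3/2}\sqrt T)$ \cite{KWAS}. Erginbas, Phade and Ramchandran \cite{EPR} obtain $\widetilde O(d^{3/2}\sqrt{rT})$ for low-rank rewards under more general constraints. Rank-one matching is studied in \cite{Sen}, and online low-rank completion without capacities in \cite{JP}. Our policy adapts several known ideas: subspace estimation followed by a linear bandit \cite{Jun}, designs that ignore the rewards of the current phase \cite{Auer,Zan}, and an induction that bounds error by suboptimality \cite{SX}. Its estimator combines the generalized Nystr\"om identity \cite{Nak} with a stochastic Neumann series \cite{ABH}.

\textit{Spectral thresholds and information percolation}. Detection thresholds for spiked matrices are well understood under nonadaptive observation \cite{BBP,Banks}. For synchronization on a fixed graph, posterior correlations are bounded by percolation probabilities \cite{PW,AB}. Our proof is an adaptive counterpart of those bounds. It uses the random-walk expansion by Gaussian integration by parts from statistical mechanics \cite{BFS}, together with a martingale estimate that allows the graph to depend on the data.

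\section{The Matching Problem}
Let $d_1\le d_2=d\le\alpha d_1$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the operator, nuclear and entrywise maximum norms, and $|B|$ for the entrywise absolute value. Let $\calL_r$ be the set of $d_1\times d_2$ matrices with rank at most $r$ and $\|M\|_{\max}\le1$. Let $\calL_{r,\kappa}$ consist of the nonzero members whose extreme nonzero singular values satisfy $\lambda_{\max}\le\kappa\lambda_{\min}$.

In round $t$ the platform sees an i.i.d.\ arrival pattern $\omega_t$. It chooses $X_t$ from a feasible set $\calM(\omega_t)\subset\{0,1\}^{d_1\times d_2}$ and observes
\[
Y_t=X_t\circ(M+\xi_t).
\]
The noise entries are independent of each other, of the arrivals and of the policy's randomization, and satisfy $\EE e^{s\xi}\le e^{s^2/2}$ for all $s$. Each column is used at most once per round. We consider the three mechanisms of \cite{DMXX}, without their truncation of the arrival counts.

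\textbf{One-to-one matching}. Every row receives one column.

\textbf{One-to-many matching with one-sided random arrival}. Row $i$ receives exactly $h_i$ columns, where the $h_i$ are independent ${\rm Bin}(K,p_0)$ variables and $d_2\ge Kd_1$.

\textbf{Two-sided random arrival}. Rows and columns are present independently with probabilities $p_1$ and $p_2$. The platform chooses a matching of maximum size among those present.

Set $K=1$ in the first and third mechanisms. Constants $c,C>0$ may depend on $\alpha,K$ and the positive probabilities $p_0,p_1,p_2$, and on $\kappa$ where it appears. We assume that $d$ exceeds such a constant, and put $L=\lceil\log(dT)\rceil$.

The loss of $X$ is $g_\omega(X)=\max_{X'\in\calM(\omega)}\inp{M}{X'-X}$. A policy has \emph{selection loss} and \emph{regret}
\[
S_T=\EE\, g_{\omega_{T+1}}(X_{T+1}),\qquad R_T=\sum_{t=1}^T\EE\, g_{\omega_t}(X_t).
\]
Every feasible $X$ is a disjoint union of stars with at most $K$ edges each. Any signing of $X$ therefore has operator norm at most $\sqrt K$, so
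\begin{equation}\label{eq:nuc}
\inp{|B|}{X}\le\sqrt K\,\|B\|_*\qquad\text{for every matrix }B.
\end{equation}

In a \emph{uniform round}, $X_t$ is drawn uniformly from $\calM(\omega_t)$. Each entry is then observed with a known probability $\nu\asymp1/d$. For a block of $n$ uniform rounds, put $\bar Y=(n\nu)^{-1}\sum_tY_t$.

\begin{Lemma}\label{lem:conc}
(i) For any $M$ and any policy, possibly stopped early, $\Xi=\sum_{t\le n}X_t\circ\xi_t$ satisfies $\PP(\|\Xi\|\ge Cu\sqrt n)\le2de^{-u^2}$ for all $u>0$.

(ii) If $\|M\|_{\max}\le1$, then $\EE\bar Y=M$ and, for every $u>0$ and every fixed $Q$,
\[
\PP\big(\|\bar Y-M\|\ge Cud/\sqrt n\big)\le4de^{-u^2},\qquad
\operatorname{Var}\inp{\bar Y}{Q}\le C(d/n)\fro Q^2 .
\]
\end{Lemma}

\section{Limits of Adaptive Matching}
The \emph{planted market} with parameters $(r,\theta)$ is defined as follows. Let $m=\lfloor d_1/2\rfloor$ and let $\pi:[m]\to[d]$ be a uniformly random injection. Draw $a_1,\dots,a_{d_1}$ independently from $N(0,I_r)$. Put $b_{\pi(i)}=a_i$ for $i\le m$, and draw the other $b_j$ independently from $N(0,I_r)$. Set
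\[
M_{ij}=\theta\inp{a_i}{b_j},
\]
and let the noise be standard Gaussian. A planted pair has reward about $\theta r$, and the singular values of $M$ are of order $\theta d$.

\begin{Theorem}[adaptive lower bound]\label{thm:lower}
Suppose that $2\le r\le\sqrt d$ and $\theta^2T\log^2d\le c$, and put
\[
\eta=(r^2/d)^{1/3}+\theta\sqrt{T\log d}.
\]
In the planted market, every policy satisfies, for all $s\le T+1$ and $i\le m$,
\[
\PP\big((i,\pi(i))\in X_s\big)\le C\eta,\qquad \EE\inp{M}{X_s}\le C\eta\,\theta rd .
\]
In contrast, $\EE\max_{X\in\calM(\omega_s)}\inp MX\ge c\,\theta rd$.
\end{Theorem}

When $r^2/d$ is small, a matching platform thus needs order $d/(\theta\log d)^2$ observations to find the planted pairs. The next result shows that the capacity constraints are responsible.

\begin{Proposition}[no capacity constraints]\label{prop:free}
Let $C\log d\le r\le\sqrt d$ and $\theta^2r\le1$. If single entries of the planted market can be sampled adaptively without restriction, then $Cd\log^2d/(\theta^2r)$ observations recover $\pi$ with probability at least $1-1/d$.
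\end{Proposition}

\section{Learning the Optimal Matching}\label{sec:learn}
Uniform rounds already attain the rate allowed by Theorem \ref{thm:lower}.

\begin{Proposition}[any bounded low-rank matrix]\label{prop:spectral}
Let $M\in\calL_r$, and let $\widehat M$ be the best rank-$r$ approximation of $\bar Y$ after $T$ uniform rounds. With probability at least $1-\delta$, all feasible matchings $X$ satisfy
\[
|\inp{\widehat M-M}{X}|\le Crd\sqrt{\log(4d/\delta)/T}.
\]
Choosing $X_{T+1}$ to maximize $\inp{\widehat M}{X}$ gives $S_T\le Crd\sqrt{\log d/T}$.
\end{Proposition}

The resulting confidence intervals are simultaneous, so they remain valid for a matching selected from the same data. For the online problem we need a second estimator, whose bias is negligible. Let $C_0$ be a sufficiently large constant.

\textbf{Pilot}. Play uniform rounds until the first time $n_1$ at which $\lambda:=\|\bar Y\|\ge C_0d\sqrt{L/n_1}$. Let $P_1,P_2$ hold the left and right singular vectors of $\bar Y$ whose singular values exceed $\lambda/(2\kappa)$, and put $G_0=P_1^\top\bar YP_2$. Define the unknown matrices
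\[
A=MP_2,\qquad B=M^\top P_1,\qquad G=P_1^\top MP_2 .
\]

\textbf{Reconstruction}. Take $L+2$ fresh blocks of $n_0$ uniform rounds. From the first two form $\widehat A=\bar YP_2$ and $\widehat B=\bar Y^\top P_1$, respectively. From the others form $\widehat G_k=P_1^\top\bar YP_2$ for $k=1,\dots,L$. Set
\[
H_0=0,\qquad H_k=G_0^{-1}+(I-G_0^{-1}\widehat G_k)H_{k-1},\qquad N=\widehat AH_L\widehat B^\top .
\]

\begin{Lemma}\label{lem:rec}
Let $M\in\calL_{r,\kappa}$ have rank $r\le\sqrt d$. With probability at least $1-(dT)^{-5}$, the pilot uses at most $Cd^2L/\lambda_{\max}^2$ of the first $T$ rounds, and the following holds if it stops by round $T$.

We have $\lambda_{\max}/2\le\lambda\le2\lambda_{\max}$, and $P_1,P_2$ have $r$ columns. If $C_0d^2/\lambda^2\le n_0\le2T$ and $\varsigma^2=d/n_0$, then for every fixed $Q$, conditionally on the pilot,
\begin{equation}\label{eq:rec}
\EE\inp{N-M}{Q}^2\le C\frac{\varsigma^2}{\lambda^2}\Big(\fro{QB}^2+\fro{Q^\top A}^2+r\varsigma^2\fro Q^2\Big).
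\end{equation}
\end{Lemma}

\begin{Proposition}[above the spectral threshold]\label{prop:strong}
Let $M\in\calL_{r,\kappa}$, $r\le\sqrt d$ and $\lambda_{\max}\sqrt T\ge CdL$. Then $T$ uniform rounds suffice to obtain $S_T\le CLd\sqrt{r/T}$.
\end{Proposition}

The parameter-counting rate is therefore attainable once the signal is detectable. In the planted market, the loss falls by a factor of order at least $\sqrt r$ as $T$ crosses a polylogarithmic window around $\theta^{-2}$.

\section{Online Matching Decisions}
Algorithm \ref{alg} takes its accurate measurements on nearly optimal matchings and extrapolates from them linearly. Lemma \ref{lem:rec} allows the nonlinear remainder to be corrected with few uniform rounds. For an entry $e$, let $\one_e$ be its indicator matrix.

\begin{algorithm}[ht]
\caption{Online matching with corrected linear extrapolation}\label{alg}
Run the pilot and set $\widehat M=0$. For $n=n_1,2n_1,4n_1,\dots$, until round $T$, run the following phase with $n_0=\lceil d\sqrt n/\lambda\rceil$ and $\varsigma^2=d/n_0$.
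\begin{enumerate}
\item \emph{Features.} Let $\widetilde A,\widetilde B$ be the entrywise medians of $\bar YP_2$ and $\bar Y^\top P_1$ over $CL$ fresh blocks of $n_0$ uniform rounds. Define the vectors $\phi_e=(\varsigma/\lambda)\operatorname{vec}(\one_e\widetilde B,\one_e^\top\widetilde A)$. Call $e$ \emph{light} if $\|\phi_e\|\le1$.
\item \emph{Design.} Set $\Sigma_1=I$. For $t=1,\dots,n$, put $u_t(e)=\phi_e^\top\Sigma_t^{-1}\phi_e$ for light $e$, and $u_t(e)=0$ otherwise. Play and update by
\[
X_t\in\arg\max_{X\in\calM(\omega_t)}\inp{\widehat M+\sqrt n\,u_t}{X},\qquad
\Sigma_{t+1}=\Sigma_t+\sum_{e\in X_t\text{ light}}\phi_e\phi_e^\top .
\]
\item \emph{Weights.} For each light entry $f$ played in Step 2, let $z_f$ be its number of plays and $\bar y_f$ its average reward. Put $c^e_f=z_f\phi_f^\top\Sigma_{n+1}^{-1}\phi_e$, and put $c^e_f=0$ for all other $f$.
\item \emph{Correction.} Build $CL$ independent reconstructions $N^{(k)}$ from fresh rounds. Replace each $\widehat M_e$ by the following value, clipped to $[-1,1]$:
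\[
\sum_fc^e_f\bar y_f+\operatorname{median}_k\inp{N^{(k)}}{\one_e-c^e}.
\]
\end{enumerate}
\end{algorithm}

\begin{Theorem}[regret]\label{thm:regret}
For $r\le\sqrt d$, every $M\in\calL_{r,\kappa}$ and every $T\ge1$, Algorithm \ref{alg} satisfies
\[
R_T\le Crd\sqrt T\log^2(dT).
\]
It runs in polynomial time and needs neither the rank nor the signal strength as input.
\end{Theorem}

We can now state the minimax rates. The infima below range over all adaptive policies, and the suprema include all admissible noise laws.

\begin{Theorem}[minimax rates]\label{thm:minimax}
Let $r\ge2$, $\kappa\ge2$, $T\ge1$ and $\rho=\min\{r,\sqrt d,\sqrt T\}$. Under each of the three mechanisms,
\begin{align*}
\frac{c}{\log d}\cdot\frac{\rho d}{\sqrt T}&\le\inf\sup_{M\in\calL_r}S_T\le C\sqrt{\log d}\cdot\frac{\rho d}{\sqrt T},\\
\frac{c}{\log d}\cdot\rho d\sqrt T&\le\inf\sup_{M\in\calL_{r,\kappa}}R_T\le C\log^2(dT)\cdot\rho d\sqrt T .
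\end{align*}
Both upper bounds are attained in polynomial time, the first by uniform rounds. Both lower bounds hold already for matrices with condition number at most $2$ and incoherence parameter $O(\sqrt{\log d})$ in the sense of \cite{DMXX}.
\end{Theorem}

\begin{Remark}
Maximizing $\inp{\widehat M}{X}$ loses at most $2\sup_X|\inp{\widehat M-M}{X}|\le2d\|\widehat M-M\|_{\max}$. The first lower bound therefore also applies to simultaneous matching evaluation and, after division by $d$, to entrywise estimation. We do not determine the minimax regret for unbounded condition number, or the sharp dependence on an unbounded aspect ratio.
\end{Remark}

\section{Proof Sketch of Theorem \ref{thm:lower}}
\emph{Step 1: Proximity.} The play counts define a weighted graph. The total weight of walks from row $i$ to column $j$ measures their proximity. Because of the capacity constraints, the proximities from $i$ sum to at most one. We stop the policy just before the planted pair $(i,j)$ becomes close.

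\emph{Step 2: Rotation.} We rotate $b_j$ away from $a_i$ and differentiate the probability of an event. Repeated integration by parts turns this derivative into a sum over walks starting at $j$. Walks returning to $j$ contribute nothing, since rotation preserves $\|b_j\|$. Walks reaching $i$ form martingales whose size is controlled by the proximity.

\emph{Step 3: Symmetry.} The stopped experiment is therefore almost unchanged when $b_j$ is replaced by an independent vector. After that replacement, $j$ is one of at least $d/2$ exchangeable columns. It is unlikely to be close to $i$ or matched with it.

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:lower}}
Fix a policy and a round $s\le T+1$. A stopped policy plays the empty matching after stopping. Let $\xi'_t$ be independent copies of the noise matrices, which the policy never sees, and put
\[
z=\sum_{t<s}X_t,\qquad \Xi=\sum_{t<s}X_t\circ\xi_t,\qquad Z=\sum_{t<s}X_t\circ(\xi_t+\sqrt{-1}\,\xi'_t).
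\]

\medskip\noindent\textbf{Nodes.}
Given some disjoint row--column pairs, merge each pair into one \emph{node}. Every other row or column is a node by itself. The number of nodes $d'$ lies in $[d,2d]$. Node $k$ carries a vector $x_k\in\RR^r$, and an entry $e$ joining nodes $k,l$ has mean $M_e=\theta\inp{x_k}{x_l}$. Here $k=l$ is allowed. With $\mathbf e_k$ the standard basis of $\RR^{d'}$, put
\[
E_e=\mathbf e_k\mathbf e_l^\top+\mathbf e_l\mathbf e_k^\top,\qquad Q^\sharp=\sum_eQ_eE_e .
\]
The matrix $Q^\sharp$ arises from the dilation $\left(\begin{smallmatrix}0&Q\\Q^\top&0\end{smallmatrix}\right)$ by adding merged rows and columns, so $\|Q^\sharp\|\le2\|Q\|$. The row sums of $z^\sharp$ are at most $(K+1)T$.

\medskip\noindent\textbf{Differentiating probabilities.}
Let $\calE$ be an event determined by the first $s-1$ rounds, the arrivals and the policy's randomization. The Gaussian likelihood ratio gives, for every real matrix $H$,
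\[
\PP_{M+H}(\calE)=\EE_M\Big[\one_\calE\exp\Big(\inp H\Xi-\tfrac12\sum_ez_eH_e^2\Big)\Big]
=\EE_M\Big[\one_\calE\exp\Big(\sum_eH_eZ_e\Big)\Big].
\]
The second equality follows by integrating out $\xi'$. The exponential moments of $Z$ are bounded uniformly in $M$, so we may differentiate in $H$ to get
\[
\partial_{e_1}\cdots\partial_{e_p}\PP_M(\calE)=\EE_M[\one_\calE Z_{e_1}\cdots Z_{e_p}].
\]
By the chain rule, every polynomial $f$ satisfies
\begin{equation}\label{eq:grad}
\nabla_{x_k}\EE_M[\one_\calE f(Z)]=\theta\sum_l x_l\,\EE_M[\one_\calE f(Z)Z^\sharp_{kl}].
\end{equation}
Suppose that $x_k$ is standard Gaussian and independent of the other vectors. For a fixed vector $w$, integration by parts then gives
\begin{equation}\label{eq:ibp}
\EE[\one_\calE f(Z)\inp w{x_k}]=\theta\sum_l\EE[\one_\calE f(Z)Z^\sharp_{kl}\inp w{x_l}].
\end{equation}

\medskip\noindent\textbf{Walks and proximity.}
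Let $\Gamma=C\log^2d$ with $C$ large, and let $p_*=\lceil5\log_2d\rceil$. Define
\[
W=\Gamma\theta^2z^\sharp+\frac1{4d'}\one\one^\top,\qquad \Psi=\sum_{p\ge1}W^p .
\]
By the assumption on $\theta^2T$, the row sums of $W$ are at most $1/2$. Those of $\Psi$ are therefore at most $1$. For a fixed diagonal $0$--$1$ matrix $D$, put $Z^{[p]}=\theta^pZ^\sharp(DZ^\sharp)^{p-1}$. The following lemma handles adaptivity and is proved in Appendix \ref{app:lemmas}.

\begin{Lemma}\label{lem:walk}
For every $M$, every policy (possibly stopped), all nodes $k,l$ and all $p\le p_*$,
\[
\EE_M|Z^{[p]}_{kl}|^2\le4^{-p}\,\EE_M(W^p)_{kl}+d^{-10}.
\]
\end{Lemma}

\medskip\noindent\textbf{A planted pair stays hidden.}
Fix $i\le m$, condition on $\pi$ outside $i$, and merge the other $m-1$ planted pairs. Then $\pi(i)$ is uniform on the set $J$ of unmerged columns, and $|J|\ge d/2$. Put $\delta=(rd)^{-2/3}$, so that $\delta\ge1/d$.

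Fix $j\in J$. Stop the policy just before the first round that would make $\Psi_{ij}>\delta$. This is a valid stopping rule, because the new counts are known before the new rewards are drawn. Initially $\Psi_{ij}=1/(3d')$, so the stopped run always has $\Psi_{ij}\le\delta$. Let $\calE_j$ be the event that the run is stopped within the first $s-1$ rounds, or is not stopped and then chooses $X_s\ni(i,j)$. This event contains the event that the original policy plays $(i,j)$ in round $s$.

Let $F(u,v)$ be the probability of $\calE_j$ when $x_i=u$, $x_j=v$, and all other nodes carry independent standard Gaussians. We compare $F(u,u)$ with $F(u,v)$. Let $D$ project onto the nodes other than $i$ and $j$. For a unit vector $w$, define
\[
I_0=\inp w{\nabla_vF(u,v)},\qquad
I_p=\sum_{k\ne i,j}\EE\big[\one_{\calE_j}Z^{[p]}_{jk}\inp w{x_k}\big]\quad(p\ge1).
\]
Applying \eqref{eq:grad} for $p=1$ and \eqref{eq:ibp} for $p\ge2$ gives
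\begin{equation}\label{eq:expand}
I_{p-1}=\inp wu\,\EE[\one_{\calE_j}Z^{[p]}_{ji}]+\inp wv\,\EE[\one_{\calE_j}Z^{[p]}_{jj}]+I_p .
\end{equation}
By Lemma \ref{lem:walk} and the Cauchy--Schwarz inequality,
\[
\sum_{p\le p_*}\EE|Z^{[p]}_{ji}|\le\sqrt\delta+p_*d^{-5}\le2\sqrt\delta,\qquad |I_{p_*}|\le3d^{-4}.
\]
If $w\perp v$, the middle term of \eqref{eq:expand} vanishes. Summing over $p$ yields
\begin{equation}\label{eq:tangent}
|\inp w{\nabla_vF}|\le2\|u\|\sqrt\delta+3d^{-4}\qquad(w\perp v).
\end{equation}
For an arbitrary unit vector $w$, \eqref{eq:grad} gives $I_0=\theta\,\EE[\one_{\calE_j}\sum_{i'}\inp w{a_{i'}}\Xi_{i'j}]$, where the sum is over rows and $a_i=u$. Given the vectors, this sum is the terminal value of a martingale. Also $\sum_{i'}z_{i'j}\le T$ and $\theta^2z_{ij}\le\delta$. Hence
\begin{equation}\label{eq:radial}
|\inp w{\nabla_vF}|^2\le\theta^2\,\EE\sum_{i'}z_{i'j}\inp w{a_{i'}}^2\le C\theta^2T\log d+\delta\|u\|^2 .
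\end{equation}

Now let $u,v$ be independent standard Gaussians. Since $r\ge2$, we can move the second argument of $F$ from $u$ to $\|u\|v/\|v\|$ along a great circle, over a length of at most $4\|u\|$. We then move it radially to $v$. Apply \eqref{eq:tangent} to the first part of this path and \eqref{eq:radial} to the second. Using $\EE\|u\|^2=r$ and $\EE(\|u\|-\|v\|)^2\le2$, we obtain
\begin{equation}\label{eq:compare}
\EE F(u,u)\le\EE F(u,v)+Cr\sqrt\delta+C\theta\sqrt{T\log d}.
\end{equation}

The left side is the probability of $\calE_j$ given $\pi(i)=j$. The term $\EE F(u,v)$ is its probability under the law $\PP_0$ in which all nodes are independent. This law does not depend on $j$. Computing $\Psi$ from the unstopped run, we have
\[
\sum_{j\in J}\PP_0(\calE_j)\le\EE_0\,\#\{j:\Psi_{ij}>\delta\}+K\le\delta^{-1}+K .
\]
Average \eqref{eq:compare} over $j\in J$. Since $r\sqrt\delta=1/(\delta d)=(r^2/d)^{1/3}$, this proves that $\PP((i,\pi(i))\in X_s)\le C\eta$.

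\medskip\noindent\textbf{The reward.}
Condition on $\pi$, merge all $m$ pairs, and let $x$ be the matrix with rows $x_k^\top$. For an entry $e$ joining $k$ and $l$, integration by parts and \eqref{eq:grad} give
\[
\EE\big[\one_{e\in X_s}\inp{x_k}{x_l}\big]=r\,\one_{k=l}\,\PP(e\in X_s)+\theta\,\EE\big[\one_{e\in X_s}\inp{x_l}{(\Xi^\sharp x)_k}\big].
\]
Symmetrizing in $k,l$, summing over $e$ and averaging over $\pi$, we get
\[
\EE\inp M{X_s}=\theta r\sum_{i\le m}\PP\big((i,\pi(i))\in X_s\big)+\frac{\theta^2}2\,\EE\tr\big(x^\top X_s^\sharp\Xi^\sharp x\big).
\]
The last term is at most $C\theta^2\EE[\|\Xi\|\fro x^2]$. By Lemma \ref{lem:conc}(i), applied conditionally on $x$, this is at most $C\theta^2\sqrt{T\log d}\,rd$. The second claim follows.

Finally, each planted pair is available with probability $q$, where $q$ equals $1$, $1-(1-p_0)^K$ or $p_1p_2$ according to the mechanism. Take all available planted pairs and complete them to a feasible matching using only $\pi$ and $\omega_s$. Given $\pi$, planted entries have mean $\theta r$ and all others have mean zero. This matching therefore has expected reward $\theta rqm\ge c\theta rd$. \qed

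\subsection{Proof of Theorem \ref{thm:regret}}
We may take $r$ to be the actual rank. Work on the event of Lemma \ref{lem:rec}, whose complement contributes at most $1$ to the regret. By \eqref{eq:nuc}, any round loses at most $Cr\lambda_{\max}$. The pilot therefore costs at most
\[
Cr\lambda_{\max}\min\{T,d^2L/\lambda_{\max}^2\}\le Crd\sqrt{LT}.
\]
Condition on a pilot that stops by round $T$. Every phase that is started has $n\le2T$. Losses are nonnegative, so we may bound the cost of all such phases as if they were completed. Since $\lambda\sqrt n\ge C_0d$ and $\lambda\le2d$, we have
\begin{equation}\label{eq:scales}
C_0d^2/\lambda^2\le n_0\le\min\{n,2d\sqrt n/\lambda\},\qquad \varsigma^2\le\lambda/\sqrt n,\qquad d\varsigma^2\le\lambda^2 .
\end{equation}
A phase contains $O(L^2n_0)$ uniform rounds, which cost at most $CL^2rd\sqrt n$.

\medskip\noindent\textbf{The new estimate.}
By Lemma \ref{lem:conc}(ii), Chebyshev's inequality and the median step, all entries of $\widetilde A-A$ and $\widetilde B-B$ are at most $C\varsigma$ in absolute value, except with probability $(dT)^{-5}$. Condition also on the features and the design. The design does not depend on the rewards of Step 2. Those rewards and the reconstructions therefore keep their laws.

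Fix $e$, and write $\Sigma=\Sigma_{n+1}$, $Q=\one_e-c^e$ and $\chi=\sum_f(c^e_f)^2/z_f$, where the sum is over the light entries played. The definition of $c^e$ gives $\sum_fQ_f\phi_f=\Sigma^{-1}\phi_e$ and $\chi=\phi_e^\top\Sigma^{-1}(\Sigma-I)\Sigma^{-1}\phi_e$. Thus
\begin{equation}\label{eq:ridge}
\frac{\varsigma^2}{\lambda^2}\Big(\fro{Q\widetilde B}^2+\fro{Q^\top\widetilde A}^2\Big)+\chi=\phi_e^\top\Sigma^{-1}\phi_e .
\end{equation}
The row and column sums of $z$ are at most $Kn$. By Cauchy--Schwarz,
\[
\fro Q^2\le\sum_i\Big(\sum_j|Q_{ij}|\Big)^2\le2+2Kn\chi,
\]
and the same holds with rows and columns exchanged. Consequently,
\[
\fro{Q(\widetilde B-B)}^2+\fro{Q^\top(\widetilde A-A)}^2\le Cr\varsigma^2(1+n\chi).
\]
Combining this with \eqref{eq:rec}, \eqref{eq:ridge} and $\varsigma^4/\lambda^2\le1/n$ yields
\[
\EE\inp{N^{(k)}-M}{Q}^2\le Cr\big(n^{-1}+\phi_e^\top\Sigma^{-1}\phi_e\big).
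\]
Before clipping, the new error at $e$ equals $\operatorname{median}_k\inp{N^{(k)}-M}{Q}$ plus $\sum_fc^e_f(\bar y_f-M_f)$. The latter is sub-Gaussian with variance proxy $\chi$. With probability at least $1-2(dT)^{-5}$, the new error matrix $\Delta'$ therefore satisfies
\[
|\Delta'_e|\le C\sqrt{rL}\Big(n^{-1/2}+\big(\phi_e^\top\Sigma^{-1}\phi_e\big)^{1/2}\Big)\quad\text{for all }e.
\]
For light $e$, this implies $8|\Delta'_e|\le\frac12\sqrt n\,u_{n+1}(e)+CrL/\sqrt n$. For other $e$, we use $(\phi_e^\top\Sigma^{-1}\phi_e)^{1/2}\le\|\phi_e\|^2$. By \eqref{eq:scales}, every feasible $X$ has
\[
\sum_{e\in X}\|\phi_e\|^2\le C\frac{\varsigma^2}{\lambda^2}\big(r\lambda^2+dr\varsigma^2\big)\le\frac{Cr\lambda}{\sqrt n}.
\]
Also $\sqrt r\lambda\le C\fro M\le Cd$. Together these bounds give, for every feasible $X$,
\begin{equation}\label{eq:width}
8\inp{|\Delta'|}X\le\tfrac12\sqrt n\,\inp{u_{n+1}}X+CrdL/\sqrt n .
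\end{equation}

\medskip\noindent\textbf{The total exploration bonus.}
Entries in different rows and different columns have orthogonal features, so $\Sigma_{t+1}-\Sigma_t\preceq KI$. The eigenvalues of $\Sigma_t^{-1/2}(\Sigma_{t+1}-\Sigma_t)\Sigma_t^{-1/2}$ thus lie in $[0,K]$, and they sum to $\inp{u_t}{X_t}$. Since $y\le C\log(1+y)$ on $[0,K]$ and the feature dimension is at most $2rd$,
\begin{equation}\label{eq:pot}
\sum_{t=1}^n\inp{u_t}{X_t}\le C\log\det\Sigma_{n+1}\le CrdL .
\end{equation}

\medskip\noindent\textbf{Induction over phases.}
From now on, expectations are conditional on the pilot only. Let $\Delta=\widehat M-M$ at the start of the phase, and define
\[
b(\omega)=\max_{X\in\calM(\omega)}\{8\inp{|\Delta|}X-g_\omega(X)\},\qquad
h(u,\omega)=\max_{X\in\calM(\omega)}\{\sqrt n\inp uX-2g_\omega(X)\}.
\]
Both are nonnegative. Put $\beta=\EE\,b(\omega)$ for a fresh $\omega$, and define $\beta'$ in the same way from $\Delta'$.

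The definition of $b$ gives $\inp{|\Delta|}X\le(g_\omega(X)+b(\omega))/8$. By the choice of $X_t$, every $X\in\calM(\omega_t)$ then satisfies
\[
\sqrt n\inp{u_t}X-\tfrac98g_{\omega_t}(X)+\tfrac78g_{\omega_t}(X_t)\le\sqrt n\inp{u_t}{X_t}+\tfrac14b(\omega_t).
\]
Moreover $u_{n+1}\le u_t$ and $\omega_t$ is independent of $u_t$, so $\EE h(u_{n+1},\omega)\le\EE h(u_t,\omega_t)$. Maximizing over $X$, summing over $t$ and using \eqref{eq:pot}, we get
\begin{equation}\label{eq:phase}
n\,\EE h(u_{n+1},\omega)+\tfrac78\sum_{t=1}^n\EE g_{\omega_t}(X_t)\le CrdL\sqrt n+n\beta/4 .
\end{equation}
With \eqref{eq:width}, this yields $\beta'\le\beta/8+CrdL/\sqrt n$. The failure event is absorbed in the last term because $\|\Delta'\|_{\max}\le2$.

In the first phase $\Delta=-M$, so $\beta\le Cr\lambda_{\max}\le Crd\sqrt{L/n_1}$. Since $n$ doubles, induction gives $\beta\le CrdL/\sqrt n$ in every phase. By \eqref{eq:phase}, the design rounds of a phase cost at most $CrdL\sqrt n$. Summing over phases with $n\le2T$ proves the bound.

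Each round requires only linear algebra in dimension at most $2rd$ and one bipartite assignment problem, so the running time is polynomial. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
\textbf{Lower bounds.}
Take the planted market of rank $r'=\min\{r,\lfloor c_1\sqrt d\rfloor\}\ge2$ with
\[
\theta=c_1\min\big\{(\sqrt T\log d)^{-1},\ (r'+\log d)^{-1}\big\},
\]
where $c_1$ is a small constant. By Theorem \ref{thm:lower}, the expected loss in every round $s\le T+1$ is at least $c\theta r'd$. This is at least $c\rho d/(\sqrt T\log d)$.

Each of the two factor matrices has independent standard Gaussian entries. With probability at least $1-1/d$, their singular values lie within $10\%$ of $\sqrt{d_1}$ and $\sqrt{d_2}$ respectively, and all their squared row norms are at most $C(r'+\log d)$. On this event $M\in\calL_{r,2}$, and its incoherence parameter is $O(\sqrt{\log d})$.

The loss in any round is at most $C\|M\|_*$, whose $L^2$ norm is at most $C\theta r'd$. The complementary event therefore contributes at most $C\theta r'\sqrt d$ per round. Conditioning the prior on the good event proves both lower bounds.

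\medskip\noindent\textbf{Upper bounds.}
If $\rho=\sqrt T$, use $g_\omega\le2d$. If $\rho=r$, use Proposition \ref{prop:spectral} and Theorem \ref{thm:regret}. It remains to treat $\rho=\sqrt d$, where the standard unstructured bounds apply.

For $T\ge d\log d$, Bernstein's inequality gives $\EE\|\bar Y-M\|_{\max}\le C\sqrt{d\log d/T}$ after $T$ uniform rounds. Maximizing $\inp{\bar Y}X$ then gives the bound on $S_T$. For smaller $T$ that bound is trivial.

For regret, maximize the sum of the entrywise upper confidence bounds of width $C\sqrt{L/\max\{z_e,1\}}$, where $z_e$ is the current play count, as in \cite{KWAS}. With probability at least $1-(dT)^{-5}$, each round loses at most twice the sum of the widths played. In terms of the final counts, the total is at most $C\sqrt L\sum_e\sqrt{z_e}\le Cd^{3/2}\sqrt{LT}$. \qed

\section{Proofs of Propositions}

\subsection{Proof of Proposition \ref{prop:free}}
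Let $k=\lceil C'\log d\rceil$ with $C'$ large, and take the constant in $r\ge C\log d$ much larger than $C'$. Averaging $O(\log d/(\theta^2r))$ observations determines an entry within $\theta\sqrt r/100$. This event and the events below fail with total probability at most $1/d$.

Measure rows $1,\dots,k$ completely. For $l\le k$, we have $\|a_l\|^2\ge r/2$ and $|\inp{a_l}{b_j}|\le r/4$ for all $j\ne\pi(l)$. This identifies $\pi(1),\dots,\pi(k)$. Measure these $k$ columns completely as well.

Let $F$ be the matrix with rows $a_1^\top,\dots,a_k^\top$. We now know every $Fa_i$ and every $Fb_j$ within $\sqrt r/100$ in each coordinate. These vectors coincide when $j=\pi(i)$. For any other remaining pair, $a_i-b_j\sim N(0,2I_r)$ is independent of $F$. Since the singular values of $F$ are at least $\sqrt r/2$, a chi-square bound gives $\|F(a_i-b_j)\|^2\ge rk/4$. Some coordinate then differs by at least $\sqrt r/2$, so $\pi$ is determined. Only $2kd$ entries were measured. \qed

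\subsection{Proof of Proposition \ref{prop:spectral}}
The matrix $\widehat M-M$ has rank at most $2r$ and operator norm at most $2\|\bar Y-M\|$. By \eqref{eq:nuc}, $|\inp{\widehat M-M}X|\le4\sqrt Kr\|\bar Y-M\|$ for all feasible $X$. The selected matching loses at most twice this amount. Apply Lemma \ref{lem:conc}(ii), and integrate its tail bound for the claim on $S_T$. \qed

\subsection{Proof of Proposition \ref{prop:strong}}
Again take $r$ to be the actual rank. On the event of Lemma \ref{lem:rec}, the pilot stops by round $T/2$. Use the remaining rounds for $O(L)$ reconstructions with $n_0\asymp T/L^2$. The signal assumption ensures that $n_0\ge C_0d^2/\lambda^2$, so $d\varsigma^2\le\lambda^2$.

Apply \eqref{eq:rec} with $Q=\one_{(i,j)}$. With probability at least $1-(dT)^{-5}$, the entrywise median $\widehat M$ of the reconstructions satisfies
\[
|\widehat M_{ij}-M_{ij}|\le C(\varsigma/\lambda)\big(\|A(i,\cdot)\|+\|B(j,\cdot)\|+\sqrt r\,\varsigma\big)\quad\text{for all }i,j.
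\]
Since $\fro A,\fro B\le2\sqrt r\lambda$, these errors sum to at most $C\varsigma\sqrt{rd}\le CLd\sqrt{r/T}$ over any feasible matching. Select a maximizer of $\inp{\widehat M}X$. \qed

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:conc}}
If a centered symmetric random matrix $H$ has $\EE\exp(\|H\|^2/C)\le2$, then expanding the exponential gives $\EE e^{sH}\preceq e^{C's^2}I$. Given $X_t$ and the past, the dilation of $X_t\circ\xi_t$ is block diagonal, with one such block for each star. The whole dilation therefore satisfies the same bound.

As in \cite{AW}, the Golden--Thompson inequality and successive conditioning bound the expected trace exponential of the sum by $2de^{C'ns^2}$. Markov's inequality proves (i). The same argument applies to the bounded centered matrices $X_t\circ M-\nu M$, which proves the tail bound in (ii).

In a uniform round, the covariance operator of $X$ commutes with row and column permutations. It is thus scalar on each of four spaces: constants, row effects, column effects and interactions. On the constants, its eigenvalue is $\operatorname{Var}(\sum_eX_e)/(d_1d_2)\le C/d$, by the Efron--Stein inequality for the arrivals. The projections of $X$ onto the other three spaces have squared norms at most $K^2$, $K$ and $d$. The dimensions of these spaces are $d_1-1$, $d_2-1$ and $(d_1-1)(d_2-1)$. Hence every eigenvalue is at most $C/d$, and
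\[
\operatorname{Var}\inp{Y_t}Q\le(C/d)\fro{M\circ Q}^2+\nu\fro Q^2\le(C/d)\fro Q^2 .
\]
Dividing by $n\nu^2$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:rec}}
By Lemma \ref{lem:conc}, with probability at least $1-(dT)^{-5}$ we have $\|\bar Y-M\|\le C_1d\sqrt{L/n}$ for all $n\le T$. The pilot then stops no later than the first $n$ with $\lambda_{\max}\ge(C_0+C_1)d\sqrt{L/n}$. When it stops, its error is at most $C_1\lambda/C_0$. For large $C_0$, Weyl's inequality gives the claims about $\lambda$ and $P_1,P_2$. It also gives
\[
\|G_0^{-1}\|\le2\kappa/\lambda,\qquad \|F\|\le1/8,\quad\text{where }F=I-G_0^{-1}G .
\]
Thus $G$ is invertible, with $\|G^{-1}\|\le C/\lambda$. Substituting the singular value decomposition of $M$ shows that $M=AG^{-1}B^\top$.

By Lemma \ref{lem:conc}, $\EE\fro{\widehat G_k-G}^2\le Cr^2\varsigma^2\le C\lambda^2/C_0$, where $C$ does not depend on $C_0$. For large $C_0$, it follows that $\EE\|I-G_0^{-1}\widehat G_k\|^2\le1/4$. By independence and induction, $\EE\|H_k\|^2\le C/\lambda^2$ for every $k$. Unrolling the recursion gives
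\[
H_L-G^{-1}=-F^LG^{-1}-\sum_{k=1}^LF^{L-k}G_0^{-1}(\widehat G_k-G)H_{k-1}.
\]
The summands are martingale differences, and $8^{-L}\sqrt r\le C\varsigma/\lambda$ because $n_0\le2T$. Lemma \ref{lem:conc} therefore gives, for every fixed $r\times r$ matrix $O$,
\begin{equation}\label{eq:core}
\EE\inp{H_L-G^{-1}}O^2\le C\varsigma^2\fro O^2/\lambda^4 .
\end{equation}

Now write
\[
N-M=(\widehat A-A)H_L\widehat B^\top+AH_L(\widehat B-B)^\top+A(H_L-G^{-1})B^\top ,
\]
and pair each term with $Q$. The matrices $\widehat A$, $\widehat B$ and $H_L$ are independent. Conditioning on the last two, the first term has second moment at most
\[
C\varsigma^2\,\EE\|H_L\|^2\,\EE\fro{Q\widehat B}^2\le C\frac{\varsigma^2}{\lambda^2}\big(\fro{QB}^2+r\varsigma^2\fro Q^2\big).
\]
In the same way, the second term has second moment at most $C\varsigma^2\fro{Q^\top A}^2/\lambda^2$. For the third, apply \eqref{eq:core} with $O=A^\top QB$, for which $\fro O\le2\lambda\fro{QB}$. \qed

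\subsection{Proof of Lemma \ref{lem:walk}}
Realize the complex noise of each entry played in round $t$ as the increment of a standard planar Brownian motion over $[t-1,t]$. The policy still sees only the real increments over completed rounds. Interpolate $z$ linearly. Then $Z(\tau)$ is a continuous martingale, $W(\tau)$ is entrywise nondecreasing, and during round $t$ we have $\dot W=\Gamma\theta^2\sum_{e\in X_t}E_e$.

The entries of $Z^{[p]}$ are holomorphic polynomials in $Z$, so It\^o's formula has no second-order term:
\[
dZ^{[p]}=\theta\sum_{q=0}^{p-1}U_q\,(dZ^\sharp)\,U_{p-1-q}^\top,\qquad U_0=I,\quad U_q=Z^{[q]}D\ \ (q\ge1).
\]
Put $h^{p}_{kl}=4^{-p}(W^p)_{kl}$, which always lies in $[16^{-p}/d',1]$. Let $\tau_*$ be the first time at which $|Z^{[p]}_{kl}|^2=h^p_{kl}$ for some $p\le p_*$ and some $k,l$. Up to time $\tau_*$, we have $|(U_q)_{kl}|^2\le4^{-q}(W^q)_{kl}$ for all $0\le q\le p_*$.

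The coefficient of $dZ_e$ in $dZ^{[p]}_{kl}$ is $\theta$ times a sum of $2p$ products of such entries. By Cauchy--Schwarz, up to time $\tau_*$ the real and imaginary parts of $Z^{[p]}_{kl}$ each accumulate quadratic variation at rate at most
\[
2p\,\theta^2\,4^{-(p-1)}\sum_{q=0}^{p-1}\sum_{e\in X_t}\big(W^qE_eW^{p-1-q}\big)_{kl}
=\frac{8p}{\Gamma}\,\frac{d}{d\tau}h^p_{kl}.
\]

Suppose that $\tau_*\le s-1$. Then for some $p,k,l$ there is a power of two $a$ with $a\le h^p_{kl}(\tau_*)<2a$ for which one of these two real martingales has reached absolute value $\sqrt{a/2}$ with quadratic variation at most $16pa/\Gamma$. For each fixed choice, the exponential inequality for continuous martingales bounds the probability of this event by $2\exp(-\Gamma/(64p))$. There are $O(d^2\log^2d)$ choices. Since $\Gamma=C\log^2d$ with $C$ large, we obtain $\PP(\tau_*\le s-1)\le d^{-20}$.

It remains to bound the contribution of this event. Lemma \ref{lem:conc}(i) applies to both the real and the imaginary part of $Z$. For $p\le p_*$ it gives
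\[
\big(\EE\|\theta Z^\sharp\|^{4p}\big)^{1/(4p)}\le C\theta\sqrt{T\log d}\le1,
\]
so $\EE|Z^{[p]}_{kl}|^4\le1$. By Cauchy--Schwarz, the event $\{\tau_*\le s-1\}$ contributes at most $d^{-10}$ to $\EE|Z^{[p]}_{kl}|^2$. On its complement, $|Z^{[p]}_{kl}|^2\le h^p_{kl}$. \qed

\end{document}
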